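# THE BAYES EFFICIENCY OF GUPTA'S PROCEDURE FOR ANY NUMBER OF POPULATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary.

Let $X_1,\dots,X_k$ be the means of independent samples of size $n$ from $k$ normal populations with unknown means $\theta_1,\dots,\theta_k$ and known variance $\sigma^2$. With $q=\sigma^2/n$ and an exchangeable normal prior, the model is

(1.1) $\quad X\mid\theta\sim N(\theta,qI),\qquad \theta\sim N(\mu\mathbf 1,\ rI+r'\mathbf 1\mathbf 1'),\qquad r>0,\ r'>-r/k.$

A subset selection rule assigns to $X$ a non-empty subset of $\{1,\dots,k\}$. We write $x_{[k]}$ for the largest coordinate of $x$. The procedure of Gupta (1965) is

(1.2) $\quad i\in S_d(X)$ iff $X_i\ge X_{[k]}-q^{1/2}d$.

We allow $0\le d\le\infty$. Let $\varepsilon>0$, and let $\ell$ be a non-decreasing function of at most polynomial growth which has the sign of its argument. We use the additive loss

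(1.3) $\quad L(\theta,s)=\sum_{i\in s}\ell^+(\theta_{[k]}-\theta_i-\varepsilon)+\sum_{i\notin s}\ell^-(\theta_{[k]}-\theta_i-\varepsilon).$

This is the loss $\sum_{i\in s}\ell(\theta_{[k]}-\theta_i-\varepsilon)$ of Miescke (1978) minus its minimum over $s$, so the two have the same Bayes rule $S^*$. The loss is called linear if $\ell(y)=y$. Let $R(S)$ be the overall risk of $S$, and $R^*=R(S^*)$.

Chernoff and Yahav (1977) and Gupta and Hsu (1978) observed in simulations, for other losses, that Gupta's procedure gives up very little against the Bayes rule. Miescke (1978, Theorems 7 and 8) supplied a theoretical reason. For fixed $k$ and fixed data, the Bayes rules approach a rule of the form (1.2) as $n\to\infty$. He proved this for bounded continuous $\ell$ with fixed $\varepsilon$, and for linear loss with $\varepsilon$ proportional to $q^{1/2}$.

Later Bjørnstad (1984) characterized the procedures whose risk tends to the minimum loss, and showed that within Seal's class only Gupta's procedure can do so. Gupta and Miescke (2002) made further comparisons with Bayes rules. For large $k$, Jacobovic and Zuk (2017) studied the sample sizes required by classical selection procedures.

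Neither pointwise convergence nor consistency controls the ratio $R(S_d)/R^*$, because both risks tend to zero. We know of no earlier bound on this ratio that is uniform in $k$. As in the work of Bogdan et al. (2011) on multiple testing, we take the ratio as our criterion, and put

$$\mathcal E=\inf_d\frac{R(S_d)}{R^*}-1,\qquad \tau=(q/r)^{1/2},\qquad b=(\log k)^{1/2},\qquad \lambda=\tau b=\Big(\frac{\sigma^2\log k}{rn}\Big)^{1/2}.$$

For $k=2$ one has $\mathcal E=0$. Our main result (Theorem 1) is that for **all** $k\ge3$, $n$, $\sigma^2$, $r$ and $\varepsilon$,

(1.4) $\quad \mathcal E\le C\psi,\qquad\text{where}\quad \psi=\min\Big\{\lambda,\ \dfrac{1+\tau}{\lambda^2}\Big\}\le 2\min\{\lambda,\lambda^{-1}\}.$

It holds for a class of losses containing the linear and the zero-one losses, and $C$ depends only on a doubling constant of $\ell$. For linear loss, $\sup_\varepsilon\mathcal E$ has exactly the order $\psi$ throughout the parameter range (Theorem 2).

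Thus Gupta's procedure, suitably tuned, is always Bayes up to a bounded factor. It is asymptotically Bayes when $n$ is much larger than $\log k$, and also when $n$ is much smaller than $\log k$. When $n$ has the order of $\log k$, it is not asymptotically Bayes for any choice of $d$.

In Section 2 we describe the Bayes rule by a threshold function. In Section 3 we prove the results above and two complements. Theorem 3 gives convergence of the risk ratio, for fixed $k$, for every loss in Miescke's Theorem 7. Theorem 4 shows that, for linear loss, exact agreement of the selected subsets already breaks down at $n\asymp(\log k)^{3/2}$, and finds the limiting probability of agreement. The appendix contains the estimates for normal maxima.

## 2. Regular Loss Functions and Their Bayes Rules.

**Definition 1.** The function $\ell$ is *$A$-regular* if $|\ell(y)|\le A|\ell(y')|$ whenever $|y|\le2|y'|$.

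Examples are $\ell(y)=y$, signed powers, and zero-one losses with arbitrary positive costs for the two kinds of error. Every bounded $\ell$ with finite positive one-sided derivatives at $0$ is also regular. Rescaling the argument or the values of $\ell$ does not change $A$.

Below, $c$ and $C$ are positive constants which may change from line to line. They depend only on $A$, and on the numbers $K$ and $\lambda_1$ where these occur. Unless stated otherwise $k\ge3$, so $b>1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

By Theorem 5 of Miescke (1978), for a translation-invariant loss the Bayes rule may be taken translation-invariant, and neither this rule nor the risk of any translation-invariant rule depends on $\mu$ or $r'$. We therefore put $\mu=r'=0$. Then
$$Z=(q+r)^{-1/2}X,\qquad \theta=v(Z+\tau V),\qquad v=r(q+r)^{-1/2},$$
where $Z$ and $V$ are independent $N(0,I)$ vectors.

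Theorems and examples are stated in the original units. In this section and in the proofs of the theorems we use *standard units*: we write $\ell(y)$ for $\ell(vy)$ and $\varepsilon$ for $\varepsilon/v$. Gupta's procedure becomes the rule $S^\gamma$ which selects $i$ iff $Z_i\ge Z_{[k]}-\gamma$, where $\gamma=d\,(q/(q+r))^{1/2}$.

By symmetry it suffices to consider the first population. Put
$$U=(Z_2,\dots,Z_k),\qquad G=\max_{j\ge2}Z_j,\qquad W=G-Z_1,$$
and let $G'$ be the second largest coordinate of $U$. For $z=(z_1,u)$ define
$$h(y)=\ell(\max(y,-\varepsilon)),\qquad H=\max_{j\ge2}(z_j+\tau V_j)-z_1-\tau V_1-\varepsilon,$$
$$g_\pm(z)=Eh^\pm(H),\qquad g=g_+-g_- .$$
The posterior cost of selecting the first population is $g_+$, and that of omitting it is $g_-$.

The function $g$ is smooth and translation-invariant. It is symmetric and non-decreasing in $u$, and it decreases strictly in $z_1$ from positive to negative values. Let $t(u)$ be its zero in $z_1$, and write $t=t(U)$, $t_0=Et$. The Bayes rule selects the populations with negative posterior cost difference. If there is none, it selects the one with the smallest difference, which is the one with the largest $Z_i$. Hence, almost surely,

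(2.1) $\quad 1\in S^*$ iff $Z_1\ge\min(t,G)$.

Let $g^0(w)$ and $g^0_\pm(w)$ be the same functions for $k=2$, written in terms of $w=z_2-z_1$. Let $\gamma_0$ be the zero of $g^0$. Keeping only the largest $z_j$ in the definition of $H$ gives

(2.2) $\quad g\ge g^0(W),\qquad g_+\ge g_+^0(W),\qquad t\ge G-\gamma_0 .$

We denote by $d^*$ the value of $d$ corresponding to $\gamma_0^+$. It does not depend on $k$. In the original units it is the positive part of the root $d$ of

(2.3) $\quad E\,\ell\Big(\Big[\dfrac{rq^{1/2}d}{q+r}+\Big(\dfrac{2rq}{q+r}\Big)^{1/2}V_1\Big]^+-\varepsilon\Big)=0.$

By (2.1), the excess risk per population is, for $\gamma\ge0$,

(2.4) $\quad e(\gamma):=k^{-1}(R(S^\gamma)-R^*)=E\big[|g|;\ Z_1\text{ lies between }G-\gamma\text{ and }\min(t,G)\big].$

Put $B=E\min(g_+,g_-)$ and $\bar e(\gamma)=E[|g|;\ Z_1\text{ lies between }G-\gamma\text{ and }t]$. Then

(2.5) $\quad B\le R^*/k\le R(S^\gamma)/k=B+\bar e(\gamma)\ \ (\gamma\ge0),\qquad e(\gamma^+)\le\bar e(\gamma)\ \ (\gamma\in\mathbb R).$

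If $\gamma_0\le0$, then $S^0$ is Bayes by (2.2). If $\gamma_0>0$, then

(2.6) $\quad e(\gamma_0)=E[g;\ g>0,\ 0<W\le\gamma_0],\qquad I_0:=E[g^0_+(W);\ 0<W\le\gamma_0]\le R(S^{\gamma_0})/k.$

For the rest of this section let $\ell$ be $A$-regular, normalized by $\ell(\tau)=1$. With $p=\log_2A$ we have $|h(y)|\le A(1+|y|/\tau)^p$. Consider the condition

(2.7) $\quad |h(-\tau)|\ge\min\{A^{-1},\Phi(-\sqrt2)\}.$

It holds whenever $\varepsilon\ge\tau$. If it fails, then $\varepsilon<\tau$ and
$$g_-^0(0)\le|\ell(-\varepsilon)|<\Phi(-\sqrt2)=P(V_2-V_1\ge2)\le g_+^0(0).$$
In that case $\gamma_0<0$, $t>G$, and $S_{d^*}$ is exactly Bayes.

**Lemma 1.** *Assume (2.7) and let $k\ge2$. Put $y=(z_1-t(u))/\tau$ and $M(u)=E\max_{j\ge2}(z_j+\tau V_j)$. Then*

(a) $|t(u)-M(u)+\varepsilon|\le C\tau$;

(b) $c\min(|y|,1)\le|g|\le C|y|(1+|y|)^p$;

(c) $ce^{-Cy^2}\le\min(g_+,g_-)\le Ce^{-cy^2}$;

(d) *$t$ is smooth and symmetric, with $\partial_jt\ge0$, $\sum_j\partial_jt=1$ and $|\partial_j^2t|\le C/\tau$.*

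**Proof:** Write $H=\tau(x+\xi-V_1)$ with $x=(M(u)-z_1-\varepsilon)/\tau$. Here $\xi$ is a centered 1-Lipschitz function of $V_2,\dots,V_k$. By (A.1), $P(|\xi|>s)\le2e^{-s^2/2}$, and in particular $P(|\xi|\le2)>1/2$. Since $|h|\ge c$ outside $(-\tau,\tau)$,
$$g_+\ge c\,\Phi(x-3),\qquad g_-\ge c\,\Phi(-x-3).$$
The growth bound on $h$ and the Cauchy–Schwarz inequality give $g_+\le Ce^{-cx^2}$ for $x\le0$, and $g_-\le Ce^{-cx^2}$ for $x\ge0$. So the zero of $g$ occurs at some $|x|\le C$. This proves (a). It also gives $|x+y|\le C$, and hence (c).

Differentiation of the normal density yields
$$\partial_ig=\tau^{-1}E[h(H)V_i],\qquad \partial_i\partial_jg=\tau^{-2}E[h(H)(V_iV_j-\delta_{ij})].$$
Thus $\tau|\partial_ig|$ and $\tau^2|\partial_i\partial_jg|$ are at most $C(1+|y|)^p$. Moreover,
$$-\tau\partial_1g=\tfrac12E\Big[|V_1|\big\{h(\tau(x+\xi+|V_1|))-h(\tau(x+\xi-|V_1|))\big\}\Big]\ge c\,\Phi(-|x|-3).$$
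Integration in $z_1$ gives (b).

By the implicit function theorem $t$ is smooth. Its symmetry and the assertions on its first derivatives follow from the symmetry, monotonicity and translation invariance of $g$. Finally, at $y=0$,
$$\partial_j^2t=-\big(\partial_j^2g+2\,\partial_1\partial_jg\ \partial_jt+\partial_1^2g\,(\partial_jt)^2\big)/\partial_1g,$$
which is bounded in absolute value by $C/\tau$. ∎

To compare $t$ with $G-\gamma_0$ we count near ties at the top. Let $J$ be an index of a largest coordinate of $u$, and put
$$N(u)=\sum_{j\ne J}\exp\{-(u_J-u_j)^2/(8\tau^2)\},\qquad N=N(U),\qquad a=(\gamma_0-W)/\tau .$$
Assume (2.7). Lemma 1(a), applied for $k$ and for $2$ populations, and Lemma 3(a) of the appendix give

(2.8) $\quad |\gamma_0-\varepsilon|\le C\tau,\qquad 0\le a-y=(t-G+\gamma_0)/\tau\le C\,(\log(2+N))^{1/2}.$

## 3. Gupta's Procedure in the Normal Model.

**Theorem 1.** *Under (1.1) and (1.3), let $\ell$ be $A$-regular. There are constants $C,\lambda_0>0$, depending only on $A$, such that for all $k\ge3$, $n$, $\sigma^2$, $r$ and $\varepsilon$,*
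$$\inf_dR(S_d)\le\Big(1+C\min\Big\{\lambda,\frac{1+\tau}{\lambda^2}\Big\}\Big)R^* .$$
*If $\lambda\le\lambda_0$, the constant $d^*$ of (2.3) satisfies $R(S_{d^*})\le(1+C\lambda)R^*$.*

**Proof:** We may assume (2.7).

*(i) Small $\lambda$.* Let $\lambda\le1$. We may assume $\gamma_0>0$. We first show that

(3.1) $\quad g\le CN$ whenever $W\le\gamma_0$.

By monotonicity it suffices to take $W=\gamma_0$. Then $H=\max_{j\ge2}H_j$, where
$$H_j=\gamma_0-\varepsilon-(G-z_j)+\tau(V_j-V_1),$$
and $Eh(H_J)=g^0(\gamma_0)=0$. Hence
$$g\le\sum_{j\ne J}E[h(H_j)-h(H_J);\ H_j>H_J].$$
On the $j$-th event, $H_J<H_j\le\tau(C+V_j-V_1)$ by (2.8). So the integrand is at most $C(1+|V_1|+|V_j|+|V_J|)^p$. The event has probability at most $\exp\{-(G-z_j)^2/(4\tau^2)\}$. The Cauchy–Schwarz inequality now gives (3.1).

Suppose that $g>0$ and $W\le\gamma_0$. Then $y<0\le a$, so $a^2\le C\log(2+N)$ by (2.8). Lemma 1(c) for two populations gives $g_+^0(W)\ge ce^{-Ca^2}\ge c(2+N)^{-C}$. Together with (3.1),
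$$g\le CN(2+N)^C\,g_+^0(W).$$
Insert this into (2.6), condition on $W$, and apply Lemma 3(c). We obtain $e(\gamma_0)\le C\lambda I_0$, and therefore
$$R(S_{d^*})-R^*\le C\lambda R(S_{d^*}).$$
For a sufficiently small $\lambda_0\le1$ this proves both assertions when $\lambda\le\lambda_0$, since then $\psi=\lambda$.

*(ii) All other $\lambda$.* Let $\lambda>\lambda_0$. As $\tau\le\lambda$, we have $(1+\tau)/\lambda^2\le C\lambda$. By (2.5) it therefore suffices to find $\gamma\in[0,\infty]$ with

(3.2) $\quad \dfrac{e(\gamma)}{B}\le\dfrac{C}{\tau b^2\min(\tau,1)}=\dfrac{C\max(\tau,1)}{\lambda^2}.$

Put $Q=Z_1-t=\tau y$. By Lemma 1, $Q$ is a $\sqrt2$-Lipschitz function of $Z$, and $B\ge cP(|Q|\le\tau)$. Define $\alpha$ by $P(Q\le0)=\Phi(\alpha)$. Let $\delta=c_1/8$, with $c_1$ from Lemma 4.

Suppose first that $\alpha\ge\delta b$. The isoperimetric inequality (A.2) gives, for $s\ge0$,
$$P(Q>s)\le\Phi(-\alpha-s/\sqrt2)\le\alpha^{-1}\varphi(\alpha)e^{-\alpha s/\sqrt2},$$
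$$P(-\tau<Q\le0)\ge\Phi(\alpha)-\Phi(\alpha-\tau/\sqrt2)\ge c\min(\tau,1)\varphi(\alpha).$$
Since $\alpha\tau\ge\delta\lambda_0$, the first bound and Lemma 1(b) yield
$$e(0)\le E[|g|;\ Q>0]\le C\int_0^\infty(1+s)^pP(Q>\tau s)\,ds\le\frac{C\varphi(\alpha)}{\alpha^2\tau}.$$
So (3.2) holds with $\gamma=0$. If $\alpha\le-\delta b$, the same argument for $-Q$ gives (3.2) with $\gamma=\infty$, because $e(\infty)\le E[|g|;\ Q<0]$.

It remains to treat $|\alpha|<\delta b$. By (A.2), the median of $Q$ lies within $\sqrt2\delta b$ of zero. Since $EQ=-t_0$ and $\operatorname{Var}Q\le2$, it follows that $|t_0|\le\sqrt2(\delta b+1)$. Take
$$\gamma=EG-t_0,\qquad F=|t-t_0|+|G-EG|.$$
The interval between $G-\gamma$ and $t$ has length at most $F$, and lies within distance $F$ of $t_0$. On it, $\varphi\le\varphi(t_0)e^{|t_0|F}$. By Lemma 1(b),

(3.3) $\quad \bar e(\gamma)\le C\tau^{-1}\varphi(t_0)\,E\big[F^2(1+F/\tau)^pe^{|t_0|F}\big].$

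As $F/\tau\le bF/\lambda_0$, the expectation is at most
$$Cb^{-2}Ee^{2\delta bF+\sqrt2F}\le Cb^{-2}\big(Ee^{4\delta bF}\big)^{1/2}\big(Ee^{2\sqrt2F}\big)^{1/2}\le Cb^{-2}.$$
In the last step we separated the two terms of $F$ by the Cauchy–Schwarz inequality, and applied Lemma 4(a) and (A.1) to $t$ and to $G$. Hence $e(\gamma^+)\le C\varphi(t_0)/(\tau b^2)$.

On the other hand, $P(|Q|\le\tau\mid U)\ge c\min(\tau,1)\varphi(t)$. By Lemma 4(a), $|t-t_0|\le C/b$ with probability at least $1/2$. On that event $\varphi(t)\ge c\varphi(t_0)$, because $|t_0|\le Cb$. Thus $B\ge c\min(\tau,1)\varphi(t_0)$, and (3.2) follows. ∎

The lower bounds rest on the following observation. When the two largest competitors are nearly tied, an increase of the larger one moves Gupta's threshold at full speed, but the Bayes threshold at no more than about half that speed. No choice of $d$ can compensate for this. Let $U'$ be the vector obtained from $U$ by lowering its largest coordinate to $G'$.

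**Lemma 2.** *Let $\ell$ be $A$-regular with $\ell(\tau)=1$. Assume (2.7), $|t_0|\le Kb$ and $P(t(U')\le G')\ge3/4$. Put $\eta=\min(\tau,1/b)$. Then, for all $\gamma\in[0,\infty]$,*
$$e(\gamma)\ge c\,b\,\eta^3\varphi(t_0)/\tau .$$

**Proof:** Condition on the $k-2$ smallest order statistics of $U$. Then $t=f(G)$ for a smooth function $f$ with $f(G')=t(U')$, and $0\le t-f(G')\le G-G'$. By (A.4) and Lemma 4(a), with probability at least $1/2$ the conditioning variables satisfy
$$f(G')\le G',\qquad |G'-\beta|\le C/b,\qquad |f(G')-t_0|\le C/b,$$
where $\beta=\Phi^{-1}(1-1/k)$. Fix such values.

At $U'$ two coordinates are equal, so the corresponding partial derivatives of $t$ are equal. Lemma 1(d) gives $f'(G')\le1/2$ and $|f''|\le C/\tau$. Hence $f'\le3/4$ on $I=[G',G'+c_2\eta]$ for a small constant $c_2\le1$.

On $I$ the function $x-f(x)$ is therefore non-negative and has derivative at least $1/4$. Consequently $|x-f(x)-\gamma|\ge c_2\eta/16$ on at least half of $I$. The conditional density $\varphi(x)/(1-\Phi(G'))$ of $G$ is at least $cb$ on $I$. So $G$ falls in that half with conditional probability at least $cb\eta$.

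When it does, $t\le G$, and the interval in (2.4) contains an interval of length $c_2\eta/16$ with endpoint $t$. There $|g|\ge c|z_1-t|/\tau$ by Lemma 1(b). Also $\varphi(z_1)\ge c\varphi(t_0)$ there, since $|z_1-t_0|\le C/b$. Integration over $z_1$ contributes at least $c\eta^2\varphi(t_0)/\tau$. ∎

**Theorem 2.** *Assume (1.1) and (1.3), with $k\ge3$.*

(i) *Let $\ell$ be $A$-regular and $K\ge1$. There are $c,C_0>0$, depending only on $A$ and $K$, such that $\mathcal E\ge c\lambda$ whenever $\lambda\le K$ and $C_0q^{1/2}\le\varepsilon\le Kr^{1/2}$.*

(ii) *For linear loss there are absolute constants $c,C>0$ such that, for all $k$, $n$, $\sigma^2$ and $r$,*
$$c\,\psi\le\sup_{\varepsilon>0}\mathcal E\le C\psi .$$

**Proof:** (i) In standard units $C_0\tau\le\varepsilon\le C$. We take $C_0\ge1$, so that (2.7) holds. By Lemma 3(b) and (A.5), $EN\le C$. Hence (2.8) gives

(3.4) $\quad t_0=EG-\gamma_0+O(\tau),\qquad -C\le t_0\le Cb.$

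In the notation of Lemma 3, $E[N(U')\mid G']\le1+\nu(G')$, so also $EN(U')\le C$. By Markov's inequality and Lemmas 1(a) and 3(a), we have $t(U')\le G'-\varepsilon+C\tau$ with probability at least $3/4$. Choose $C_0$ so large that this implies $t(U')\le G'$, and that $\gamma_0>0$. Since $\eta\ge\tau/K$, Lemma 2 yields

(3.5) $\quad \inf_\gamma e(\gamma)\ge c\,b\tau^2\varphi(t_0).$

We next bound $R^*$ from above. Under $S^{\gamma_0}$, the posterior cost for the first population is
$$\min(g_+,g_-)+|g|\,\mathbf 1\{y<0\le a\}.$$
By Lemma 1(b),(c) and (2.8), this is at most $C(2+N)^Ce^{-ca^2}$. By Lemma 3(b), its expectation given $(G,Z_1)$ is at most $C(1+\Lambda(G))^Ce^{-ca^2}$, where $\Lambda=-k\log\Phi$.

Now integrate over $z_1=G-\gamma_0+\tau a$, using $\varphi(z_1)\le\varphi(t_0)e^{-t_0(z_1-t_0)}$. By (3.4), $z_1-t_0=G-EG+\tau a+O(\tau)$ and $\tau|t_0|\le C$. Therefore
$$R^*/k\le C\tau\varphi(t_0)\,E\big[(1+\Lambda(G))^Ce^{t_0(EG-G)}\big]\le C\tau\varphi(t_0).$$
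The last step uses the Cauchy–Schwarz inequality, (A.5) and Lemma 4(b). Comparison with (3.5) proves (i).

(ii) The upper bound is Theorem 1. Let $C_0\ge1$ be the constant of part (i) for $A=2$ and $K=1$, and put $\lambda_1=1/C_0$. If $\lambda\le\lambda_1$, part (i) with $\varepsilon=r^{1/2}$ gives the lower bound.

Let $\lambda>\lambda_1$. For linear loss, $t(u)$ is the solution $z_1$ of
$$E\big[\max_{j\ge2}(z_j+\tau V_j)-z_1-\tau V_1\big]^+=\varepsilon .$$
So $t(u)$ decreases continuously from $+\infty$ to $-\infty$ as $\varepsilon$ runs through $(0,\infty)$. By monotone convergence the same is true of $t_0$.

Choose $\varepsilon$ with $t_0=-5$. Then (2.7) holds, since otherwise $t_0>EG>0$. As $t(U')\le t$ and $\operatorname{Var}t\le1$,
$$P(t(U')\le G')\ge P(t\le-2\le G')\ge1-\tfrac19-2\Phi(-2)>\tfrac34 .$$
Lemma 2, with $\eta\ge\lambda_1/b$, gives $\inf_\gamma e(\gamma)\ge c/(\tau b^2)$.

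By Lemma 1(c), $B\le C\min(\tau,1)$. The bound (3.3) holds for every value of $t_0$. With Lemma 4(a) and (A.1) it gives
$$\bar e(EG+5)\le C/(\tau b^2)\le C\min(\tau,1).$$
Thus $R^*/k\le C\min(\tau,1)$ by (2.5), and $\mathcal E\ge c\max(\tau,1)/\lambda^2\ge c\psi$. ∎

**Corollary 1.** *Fix $\sigma^2$, $r$, $\varepsilon$ and a regular $\ell$. Let $n\to\infty$ and $k=k_n\ge3$. There are constants $d_n$ with $R(S_{d_n})/R^*\to1$ if and only if $(\log k_n)/n$ has no limit point in $(0,\infty)$. If $\log k_n=o(n)$, then $\mathcal E$ has the exact order $(n^{-1}\log k_n)^{1/2}$, and $d^*$ attains this order.*

**Proof:** If there is no such limit point, then $\min(\lambda,\lambda^{-1})\to0$ and Theorem 1 applies. Along any subsequence on which $\lambda$ is bounded, Theorem 2(i) gives $\mathcal E\ge c\lambda$ for large $n$. This proves the converse and, with Theorem 1, the last assertion. ∎

**Remark 1.** Theorem 1 is uniform in $\varepsilon$, so it covers the linear loss with $\varepsilon=q^{1/2}d$ of Miescke's Theorem 8. Put $T(x)=\varphi(x)+x\Phi(x)$. By (2.3), $d^*$ then tends to the positive part of the root $x$ of $\sqrt2\,T(x/\sqrt2)=d$, which is smaller than $d$. A pointwise limit cannot identify this constant, since all rules $S_x$ with fixed $x$ have the same pointwise limit.

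**Example 1.** We have not evaluated the constant in Theorem 1. For $\ell(y)=\operatorname{sign}y$, however, a variant of the argument of Cover and Hart (1967) gives, for all values of the parameters,
$$R(S_d)\le2R^*\qquad\text{when}\quad q^{1/2}d=\varepsilon\,(1+q/r)^{1/2}.$$
To see this, let $f$ be the indicator of $\{z:z_{[k]}-z_1\le\varepsilon r^{-1/2}\}$, and let $w_j$ be the squared norm of its Hermite component of degree $j$. The standard normal vectors $Z$ and $r^{-1/2}\theta$ have correlation $\rho=(1+q/r)^{-1/2}$. The rule $S_d$ predicts $f(r^{-1/2}\theta)$ by $f(Z)$. With $\pi=E[f(r^{-1/2}\theta)\mid Z]$,
$$R(S_d)/k=2\sum_jw_j(1-\rho^j)\le2\sum_jw_j(1-\rho^{2j})=2E\pi(1-\pi)\le2E\min(\pi,1-\pi)\le2R^*/k .$$

For fixed $k$ and bounded $\ell$, regularity is not needed.

**Theorem 3.** *Under (1.1) and (1.3), fix $k$, $\sigma^2$, $r$, $\varepsilon$ and a bounded $\ell$. Then $R(S_{d^*})/R^*\to1$ and $q^{1/2}d^*\to\varepsilon$ as $n\to\infty$.*

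**Proof:** Assume $|\ell|\le1$. We have $\tau\to0$ and $v\to r^{1/2}$. For each $\delta>0$, $|h|$ is bounded away from zero outside $(-\delta,\delta)$, uniformly in $n$. Hence $\gamma_0-\varepsilon\to0$ in standard units, which is the second assertion. The first is trivial for $k=2$, so let $k\ge3$.

Fix $0<\delta<1/b$. If $W\le\gamma_0$ and $G-G'>\delta$, then
$$g\le g^0(W)+2ke^{-\delta^2/(4\tau^2)}\le2ke^{-\delta^2/(4\tau^2)}.$$
In all cases $g\le g_+\le k\,g_+^0(W)$. Lemma 3(c), with $\delta$ in place of $\tau$, gives $P(G-G'\le\delta\mid W=w)\le Cb\delta$ for $w\ge0$, with an absolute constant $C$. So by (2.6),
$$e(\gamma_0)\le Ckb\,\delta\,I_0+2ke^{-\delta^2/(4\tau^2)}.$$

For large $n$ and $\gamma_0-\delta/4\le W\le\gamma_0$, we have $g_+^0(W)\ge h(\delta/4)\,P(\sqrt2\tau V_1\ge3\delta/4)$. Thus $I_0\ge\exp\{-(9+o(1))\delta^2/(64\tau^2)\}$, and the second term above is $o(I_0)$. It follows that $\limsup\,(1-R^*/R(S_{d^*}))\le Ckb\delta$. Now let $\delta\to0$. ∎

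Finally we return to Miescke's original question, whether the two rules select the same subset. This requires more observations than equivalence of the risks.

**Theorem 4.** *Under (1.1) with linear loss, fix $\sigma^2$, $r$ and $\varepsilon$. Let $k,n\to\infty$ in such a way that*
$$\frac{\sigma^2\varepsilon}{n}\Big(\frac{2\log k}{r}\Big)^{3/2}\to\zeta\in[0,\infty).$$
*Then $\sup_dP(S_d=S^*)\to\exp(-2\sqrt\zeta)$.*

**Proof:** In standard units $\varepsilon$ has a limit $\varepsilon_0>0$. With $\beta=\Phi^{-1}(1-1/k)$ we have $\tau^2\beta^3\varepsilon_0\to\zeta$, and so $\lambda\to0$.

Let $\Delta_1<\dots<\Delta_{k-1}$ be the distances from $Z_{[k]}$ to the other coordinates of $Z$. Put $D=E[\max_j(Z_j+\tau V_j)\mid Z]-Z_{[k]}$. The Bayes rule selects $i$ iff $Z_{[k]}-Z_i\le(\varepsilon-D)^+$. Lemmas 4 and 5 of Miescke (1978) state that
$$\sqrt2\tau\,T\Big(-\frac{\Delta_1}{\sqrt2\tau}\Big)\le D\le\sqrt2\tau\sum_jT\Big(-\frac{\Delta_j}{\sqrt2\tau}\Big).$$

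For $x\ge0$ we have $T(-x)\le e^{-x^2/2}$ and $\log T(-x)=-x^2/2+O(\log(2+x))$. For fixed $s\in(0,1)$, the sum above is therefore at most
$$e^{-(1-s)\Delta_1^2/(4\tau^2)}\sum_je^{-s\Delta_j^2/(4\tau^2)}.$$
The last sum has mean $O(\lambda)$, by Lemma 3(b) and (A.5) with $k+1$ and $\tau(2s)^{-1/2}$ in place of $k$ and $\tau$. It is classical that $\beta\Delta_1$ converges in law to a standard exponential variable $E_1$. Also $\log\tau=o(\beta)$ if $\zeta>0$. Hence

(3.6) $\quad -\beta^{-1}\log D\to Y:=\varepsilon_0E_1^2/(4\zeta)$ in law,

where $Y=\infty$ if $\zeta=0$. Note that $P(Y>\varepsilon_0)=\exp(-2\sqrt\zeta)$.

Consider non-random intervals of length $e^{-x\beta}$, $x>0$, whose endpoints tend to $\varepsilon_0$. Given $Z_{[k]}=\beta+O_P(1/\beta)$, the number of $\Delta_j$ in such an interval is binomial with mean $\exp\{(\varepsilon_0-x+o_P(1))\beta\}$. So, with probability tending to one, the interval is empty if $x>\varepsilon_0$ and occupied if $x<\varepsilon_0$. In the same way, every fixed open interval in $(0,\infty)$ is occupied with probability tending to one.

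Take $\gamma=\varepsilon$ and $x>\varepsilon_0$. Then
$$P(S^\gamma=S^*)\ge P(D\le e^{-x\beta})-o(1)\to P(Y>x).$$
Letting $x\downarrow\varepsilon_0$ proves the lower bound, and settles the case $\zeta=0$.

For the upper bound let $\zeta>0$, and let $\gamma_n=\varepsilon-\delta_n$ be arbitrary. We argue along subsequences. If $\delta_n$ stays away from zero, the two rules differ with probability tending to one, because $D\to0$ in probability.

If $\delta_n\to0$, take $0<x<\varepsilon_0$ and $\omega=e^{-x\beta}$. Both intervals of length $\omega$ adjacent to $\gamma_n$ are occupied with probability tending to one. Hence
$$P(S^{\gamma_n}=S^*)\le P(|D-\delta_n|\le\omega)+o(1).$$
If $\delta_n\le2\omega$, the probability on the right is at most $P(D\le3\omega)\to P(Y>x)$. If $\delta_n>2\omega$, it is at most $P(|\log D-\log\delta_n|\le\log2)$. This tends to zero by (3.6), since $Y$ has a continuous law. Letting $x\uparrow\varepsilon_0$ completes the proof. ∎

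## Appendix: The Largest of $k-1$ Independent Normal Random Variables.

We use the following known facts. Let $f$ be an $L$-Lipschitz function of a standard normal vector. Then (see Ledoux (2001))

(A.1) $\quad \operatorname{Var}f\le L^2,\qquad Ee^{s(f-Ef)}\le e^{s^2L^2/2}\quad(s\in\mathbb R),$

(A.2) $\quad \Phi^{-1}(P(f\le x+s))\ge\Phi^{-1}(P(f\le x))+s/L\quad(s\ge0).$

The Gaussian form of Talagrand's inequality (Cordero-Erausquin and Ledoux (2012), inequality (6)) states that, for $F$ with square integrable gradient and with an absolute constant $C$,

(A.3) $\quad \operatorname{Var}F\le C\displaystyle\sum_j\frac{\|\partial_jF\|_2^2}{1+\log(\|\partial_jF\|_2/\|\partial_jF\|_1)}.$

Recall that $\beta=\Phi^{-1}(1-1/k)$ and $\Lambda(x)=-k\log\Phi(x)$. By the classical theory of normal extremes (Leadbetter, Lindgren and Rootzén (1983)),

(A.4) $\quad cb\le\beta\le\sqrt2\,b$, and the variables $b(G-\beta)$ and $b(G'-\beta)$, $k\ge3$, are tight.

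The variables $-\log\Phi(Z_j)$ are standard exponential. Hence, with independent standard exponentials $E_1,E_2$,

(A.5) $\quad \Lambda(G)\le\Lambda(G')\overset{d}{=}\dfrac{k}{k-1}E_1+\dfrac{k}{k-2}E_2 .$

In particular, every moment of $\Lambda(G)$ and of $\Lambda(G')$ is bounded in $k$.

**Lemma 3.** (a) *For all $u$, $\ 0\le M(u)-\max_ju_j\le2\tau(\log(2+N(u)))^{1/2}$.*

*Now let $\lambda\le K$, and let $m\ge0$ be an integer. With constants depending only on $K$ and $m$:*

(b) *$\nu(x):=E[N\mid G=x]\le C\lambda(1+\Lambda(x))$, and $E[N(2+N)^m\mid G]\le C\lambda(1+\Lambda(G))^{m+1}$.*

(c) *$E[N(2+N)^m\mid W=w]\le C\lambda$ for every $w\ge0$.*

**Proof:** (a) The lower bound is Jensen's inequality. Put $s_j=(u_J-u_j)/\tau$ and $\Xi=\max_j(V_j-s_j)^+$. Then
$$Ee^{\Xi^2/4}\le1+\sum_je^{-s_j^2/2}\int_0^\infty e^{x^2/4}\varphi(x)\,dx\le2+N(u).$$
Since $M(u)-u_J\le\tau E\Xi$, Jensen's inequality gives the upper bound.

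(b) Given $G=x$, the other $k-2$ coordinates of $U$ are independent normals conditioned to lie below $x$. The distance of each from $x$ exceeds $s$ with probability $\Phi(x-s)/\Phi(x)$. This is non-decreasing in $x$, because $\Phi$ is log-concave. Thus $\nu$ is non-increasing.

For $x\le\beta$ and $s\ge0$ we have $\varphi(x-s)\le\varphi(x)e^{\beta s}$. As $\tau\beta\le\sqrt2K$,
$$\nu(x)\le\frac{k\varphi(x)}{\Phi(x)}\int_0^\infty e^{\beta s-s^2/(8\tau^2)}ds\le C\tau\,\frac{k\varphi(x)}{\Phi(x)}\le C\lambda\Lambda(x).$$
For the last inequality when $0\le x\le\beta$, use $\varphi(x)\le(1+x)(1-\Phi(x))\le-(1+\beta)\log\Phi(x)$. When $x<0$, use $\varphi(x)/\Phi(x)\le1+|x|$ and $-\log\Phi(x)\ge\log2+x^2/2$. Since $\Lambda(\beta)\le2$ and $\nu$ is non-increasing, the first assertion follows for all $x$.

Given $G$, the variable $N$ is a sum of independent $[0,1]$-valued variables. Hence $E[N^i\mid G]\le C_i(\nu(G)+\nu(G)^i)$ for $i\ge1$, which gives the second assertion.

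(c) Given $W=w$, the density of $G$ is proportional to $\varphi(x-w)\varphi(x)\Phi(x)^{k-2}$. The density of the second largest of $k$ independent normals is proportional to $(1-\Phi(x))\varphi(x)\Phi(x)^{k-2}$. For $w\ge0$ the ratio of the first to the second is increasing, so the first law is stochastically larger.

As $\Lambda$ is decreasing, (A.5) with $k+1$ in place of $k$ bounds all conditional moments of $\Lambda(G)$. Given $G$, the variables $N$ and $W$ are independent, so (b) completes the proof. ∎

Part (a) of the next lemma is an instance of superconcentration. The method of applying (A.3) to exponentials of permutation-invariant functions is taken from Paouris and Valettas (2018, Section 2).

**Lemma 4.** (a) *Let $f:\mathbb R^{k-1}\to\mathbb R$ be symmetric and non-decreasing, with $f(u+s\mathbf 1)=f(u)+s$. Then $E\exp(c_1b|f(U)-Ef(U)|)\le C$, where $c_1>0$ and $C$ are absolute constants.*

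(b) *For $-K\le s\le Kb$ we have $Ee^{s(EG-G)}\le C$, with $C$ depending only on $K$.*

**Proof:** (a) The function $f$ is Lipschitz, with $\partial_jf\ge0$ and $\sum_j\partial_jf=1$ almost everywhere. Put $l=k-1$, $F=e^{sf/2}$ and $\omega=|s|\,\|F\|_2/2$. By symmetry,
$$\|\partial_jF\|_1\le\omega/l,\qquad\|\partial_jF\|_2^2\le\omega^2/l.$$
If $\|\partial_jF\|_2\le\omega l^{-3/4}$, the $j$-th term of (A.3) is at most $\omega^2l^{-3/2}$. Otherwise its denominator is at least $1+\frac14\log l$. In both cases $\operatorname{Var}F\le C\omega^2/b^2$.

For $|s|\le c_1b$ with $c_1$ small, this says that
$$Ee^{sf}\le(1-Cs^2/b^2)^{-1}(Ee^{sf/2})^2.$$
Iteration gives $Ee^{s(f-Ef)}\le\prod_{i\ge0}(1-C4^{-i}s^2/b^2)^{-2^i}\le C$. Now take $s=\pm c_1b$.

(b) For $s\le0$ use (A.1). For $s>0$, note that $|EG-\beta|\le C/b$ by (a) and (A.4), and that $P(G\le\beta-x)\le e^{-\Lambda(\beta-x)/2}$. It therefore suffices to prove $\Lambda(\beta-x)\ge cb^2x^2$ for $x\ge0$.

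The normal hazard rate at $z$ is at least $z$. So for $x\le\beta$,
$$\Lambda(\beta-x)\ge k(1-\Phi(\beta-x))\ge e^{\beta x/2}\ge\beta^2x^2/8.$$
For $x>\beta$,
$$\Lambda(\beta-x)\ge\frac k2\big(1+(x-\beta)^2\big)\ge\frac{kx^2}{2(1+\beta^2)}\ge cb^2x^2 .\qquad∎$$

## REFERENCES

[1] Bjørnstad, J. F. (1984). A general theory of asymptotic consistency for subset selection with applications. *Ann. Statist.* 12, 1058–1070.

[2] Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* 39, 1551–1579.

[3] Chernoff, H. and Yahav, J. A. (1977). A subset selection problem employing a new criterion. *Statistical Decision Theory and Related Topics II*. Academic Press, 93–119.

[4] Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050. Springer. arXiv:1105.4533.

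[5] Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 21–27.

[6] Gupta, S. S. (1965). On some multiple decision (selection and ranking) rules. *Technometrics* 7, 225–245.

[7] Gupta, S. S. and Hsu, J. C. (1978). On the performance of some subset selection procedures. *Comm. Statist.* B7, 561–591.

[8] Gupta, S. S. and Miescke, K. J. (2002). On the performance of subset selection rules under normality. *J. Statist. Plann. Inference* 103, 101–115.

[9] Jacobovic, R. and Zuk, O. (2017). On the asymptotic efficiency of selection procedures for independent Gaussian populations. *Electron. J. Statist.* 11. arXiv:1707.00314.

[10] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

[11] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc., Providence.

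[12] Miescke, K. J. (1978). Bayesian subset selection for additive and linear loss functions. Mimeo. Series No. 78-23, Dept. of Statist., Purdue University.

[13] Paouris, G. and Valettas, P. (2018). Dichotomies, structure, and concentration in normed spaces. *Adv. Math.* 332. arXiv:1708.05149.
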